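\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\newcommand{\SE}{{\rm SE}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Sc}{{\cal S}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}
\title{Inference on Average Treatment Effect under Minimization\\ and All Other Sequential Allocation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified estimators of an average treatment effect are known to have the same normal limit under minimization and other covariate-adaptive schemes, provided that assignments ignore the responses and allocation proportions converge in every stratum. We remove both provisos. We construct a model free estimator whose studentized version is asymptotically standard normal uniformly over all schemes that assign a patient using that patient's stratum and the past. Such schemes may be deterministic, react to responses, drop arms or stop early. The estimator uses neither the scheme nor its assignment probabilities. Under the usual covariate-adaptive schemes it loses no efficiency, and a variant equals the usual estimator with probability tending to one. When the allocation changes during the trial, its efficient version has the best local power that can be guaranteed by a uniformly valid test that loses nothing without the change. We also show that the auxiliary random number it uses after early stopping, and its tolerance for imbalance, cannot be avoided.
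\end{abstract}

\section{Introduction}

Suppose that patients enter a trial of $k\ge2$ treatments one at a time and are assigned on arrival. Assignments are commonly balanced over the levels of a discrete covariate $Z$ by permuted blocks, biased coins, urns, or minimization (Taves 1974; Pocock and Simon 1975). The assignments are then dependent, and the analysis has to remain correct under this dependence.

Building on Bugni et al.\ (2019), Ye, Yi and Shao (2022, Theorem 1) showed that estimators stratified by the joint levels of $Z$, with or without linear adjustment, have normal limits that do not depend on which of these schemes is used. Their theorem needs no model for the responses. It does need a fixed sample size and two conditions on the scheme. First, given the strata, the assignments are independent of the responses and the other covariates. Second, in each stratum the allocation proportions converge to their targets. Later work has widened the class of adjustments and estimands while keeping conditions of these two kinds (Ye et al.\ 2023; Rafi 2023; Bannick et al.\ 2025; Gu et al.\ 2025; Lou et al.\ 2026).

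These conditions can fail in ordinary trials. A monitoring committee may alter the allocation ratio, close an arm or stop enrolment after seeing responses. Robertson and Wason (2019) give an allocation rule under which a nominal 5\% $z$-test has a simulated type I error of 10.4\%. Even when responses are not used, minimization with unequal allocation may miss its targets within strata (Fang and Ma 2026; Tao and Zhang 2026).

The literature on adaptive experiments offers partial remedies. The usual estimators remain valid if the design stabilizes (Lai and Wei 1982; Melfi and Page 2000; Shen et al.\ 2026). Without stability, Hadad et al.\ (2021) and Bibaut et al.\ (2021) weight by the assignment probabilities. These must be known and positive, which excludes permuted blocks. Zhang et al.\ (2020) require known batches with no adaptation inside them. The closest methods do not use the allocation rule at all. Among them, Robertson and Wason (2019) assume normal responses with known variance. Deshpande et al.\ (2018) and Ying et al.\ (2023) assume a linear model, and their intervals are in general wider than the least squares interval even when the latter is valid. Confidence sequences (Howard et al.\ 2021) also pay in width when no adaptation takes place.

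In this paper we give one procedure that is asymptotically exact uniformly over all sequential schemes and retains the variances of Ye et al.\ (2022) under balanced schemes. With a nonparametric adjustment it attains the semiparametric bound there. To our knowledge, no earlier procedure combines these properties. We also find its precision under unbalanced schemes and prove matching impossibility results.

Several ingredients are borrowed. Combining standardized stagewise statistics with predictable weights goes back to Fisher (1998) and Lehmacher and Wassmer (1999), and underlies the weighting methods above. A related completion of the variance by artificial noise appears in Ying et al.\ (2023). Our power bounds use the conditional error idea of Proschan and Hunsberger (1995) and M\"uller and Sch\"afer (2004). The new step is to form the stages after the trial, from quotas predicted by the recent allocation. Quotas make each stage exactly unbiased however the scheme behaves inside it, and predicting them ensures that a balanced trial wastes almost no patients.

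\section{Preliminaries}

For patient $i$, let $W_i$ be the covariate vector, $Z_i$ the discrete function of $W_i$ used in allocation, and $Y_i^{(a)}$ the potential response to treatment $a$. Write $O_i=(W_i,Y_i^{(1)},\ldots,Y_i^{(k)})$. The assigned treatment is $I_i\in\{1,\ldots,k\}$ and the observed response is $Y_i=Y_i^{(I_i)}$. The planned sample size is $n$, and $\nu\le n$ patients are actually enrolled. For two fixed treatments $t$ and $s$, the parameter is
\[
\theta=E(Y^{(t)}-Y^{(s)}).
\]
\begin{description}
\item[(C1)] $O_1,O_2,\ldots$ are independent copies of $O$, the potential responses have finite variances, and $Z$ takes values in a finite set ${\cal Z}$, each with positive probability.
\item[(C2)] Let $\zeta_1,\zeta_2,\ldots$ be independent uniform random numbers, independent of the $O_i$'s, and let $\F_i=\sigma(O_j,\zeta_j:j\le i)$. Then $I_i$ is measurable with respect to $\F_i^-=\sigma(\F_{i-1},Z_i,\zeta_i)$, and $\nu\in\{1,\ldots,n\}$ is a stopping time for $(\F_i)$.
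\end{description}
Let $\mathbb S_n$ be the class of all schemes satisfying (C2). The condition only prevents a scheme from seeing future patients, or anything about the current patient except $Z_i$. All the schemes named in the first paragraph of \S1 are included.

A \emph{cell} is a pair $c=(a,z)$ with $a\in\{t,s\}$ and $z\in{\cal Z}$. In a formula containing $c$, the letters $a$ and $z$ denote its components. Put $p_c=\pr(Z=z)$ and $\chi_i(c)=1(I_i=a,Z_i=z)$. Let $\kappa_c=1$ if $a=t$ and $\kappa_c=-1$ if $a=s$. Among the enrolled patients, $n(z)$ are in stratum $z$ and $N_c$ are in cell $c$. The estimators of Ye et al.\ (2022) are
\[
\hat\theta=\sum_c\kappa_c\frac{n(z)}{\nu}\bar Y_c,\qquad
\hat\theta_A=\sum_c\kappa_c\frac{n(z)}{\nu}\big[\bar Y_c-\{\bar X_c-\bar X(z)\}^T\hat\beta_c\big].
\]
Here $X$ is a function of $W$, bars denote cell or stratum means, and $\hat\beta_c$ is the least squares slope in cell $c$. We set $\hat\theta=0$ if a cell is empty. We omit their third estimator $\hat\theta_B$, which by their Theorem 2 is never asymptotically more efficient than $\hat\theta_A$.

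We allow a general working regression. For square integrable functions $f_t,f_s$ of $W$, define
\begin{gather*}
m_a(W)=f_a(W)+E\{Y^{(a)}-f_a(W)\mid Z\},\qquad \varepsilon^{(a)}=Y^{(a)}-m_a(W),\\
\delta=m_t(W)-m_s(W)-\theta,\qquad v_0=\var(\delta),\qquad v_c=\var(\varepsilon^{(a)}\mid Z=z).
\end{gather*}
\begin{description}
\item[(C3)] A fitting rule turns $b$ independent observations from each cell into square integrable functions $\hat f_t,\hat f_s$ with $\|\hat f_a-f_a\|\to0$ in probability as $b\to\infty$, where $\|\cdot\|$ is the $L^2$ norm for the law of $W$. Moreover, $E(\varepsilon^{(a)}\delta\mid Z)=0$ for $a=t,s$, and $v_c>0$ for every cell.
\end{description}
Apart from the nondegeneracy $v_c>0$, condition (C3) holds without any model in the following cases.
\begin{description}
\item[Case 1.] No adjustment: $\hat f_a=f_a=0$. Then $\delta$ is a function of $Z$.
\item[Case 2.] Least squares within cells, where $X$ has finite second moments and each $\var(X\mid Z=z)$ is positive definite. Given $Z$, $\delta$ is affine in $X$ and $\varepsilon^{(a)}$ is orthogonal to $(1,X)$.
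\item[Case 3.] $f_a=E(Y^{(a)}\mid W)$, fitted within cells by averaging over balls of radius $r_b$, where $r_b\to0$ and $b\,r_b^{\dim W}\to\infty$. This estimator is $L^2$ consistent for every distribution with a square integrable response (Gy\"orfi et al.\ 2002, Theorem 5.1).
\end{description}

For a vector $\rho$ of positive within-stratum allocation proportions $\rho(c)$, let
\[
\sigma^2(\rho)=v_0+\sum_c\frac{p_cv_c}{\rho(c)},\qquad
\psi_i(\rho)=\delta_i+\sum_c\frac{\kappa_c\chi_i(c)\varepsilon_i^{(a)}}{\rho(c)}.
\]
For planned proportions $\pi_1,\ldots,\pi_k$, write $\pi(c)=\pi_a$. In the notation of Ye et al.\ (2022), $\sigma^2(\pi)$ equals $\sigma_U^2+\sigma_V^2$ in Case 1 and $\sigma_A^2+\sigma_V^2$ in Case 2. These are their limiting variances for $\hat\theta$ and $\hat\theta_A$. Their standard error is $\hat\sigma/\sqrt n$, where $\hat\sigma^2$ replaces the stratum probabilities and the first and second moments in $\sigma^2(\pi)$ by sample versions. In Case 3, $\sigma^2(\pi)$ is the semiparametric bound (Hahn 1998; Rafi 2023).

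Finally, the imbalance relative to targets $\rho_1,\rho_2,\ldots$ is
\[
D_j(c)=\sum_{i\le j}1(Z_i=z)\{1(I_i=a)-\rho_i(c)\},\qquad D^*=\max_c\max_{j\le\nu}|D_j(c)|.
\]

\section{Inference on Average Treatment Effect}

Choose integers $b,\ell$ and a positive number $\lambda$, depending only on $n$, such that
\[
b\to\infty,\qquad b/\ell\to0,\qquad \ell/\sqrt n\to\infty,\qquad \ell/n\to0,\qquad \lambda^2/\log\log n\to\infty .
\]
One choice is $b=\lceil n^{1/2}\rceil$, $\ell=\lceil n^{3/4}\rceil$ and $\lambda=\log n$. The following steps use the data $(W_i,I_i,Y_i)$ in order of enrolment. They do not affect how the trial is run.

\begin{description}
\item[Step 1: initial estimates.] Let $\tau_0$ be the first $i\ge\ell$ by which every cell has at least $2b$ patients. Fit $\hat f_t,\hat f_s$ to the first $b$ patients of each cell. Call the next $b$ patients of a cell its second batch. Let $\hat\mu_c$ be the mean of $Y_i-\hat f_a(W_i)$ in the second batch of cell $c$, and let $\hat v_c$ be $1/b$ plus the variance of these values. Let $\hat p_c$ be the relative frequency of $z$ among $Z_1,\ldots,Z_\ell$. Pool the second batches, giving weight $\hat p_c/(2b)$ to each patient from cell $c$, and let $\hat v_0$ be the weighted variance of $\hat f_t(W_i)-\hat f_s(W_i)+\hat\mu_{(t,Z_i)}-\hat\mu_{(s,Z_i)}$.

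\item[Step 2: rounds.] For $r\ge1$, the quota $q_{rc}$ is the number of patients in cell $c$ among $\tau_{r-1}-\ell+1,\ldots,\tau_{r-1}$, or one if there are none. Round $r$ consists of patients $\tau_{r-1}+1,\ldots,\tau_r$. It ends as soon as it has at least $\ell$ patients in all and at least $q_{rc}$ in each cell $c$. Let $B_r$ be its first $\ell$ patients, $A_{rc}$ its first $q_{rc}$ patients in cell $c$, and $\tilde p_{rc}$ the relative frequency of $z$ in $B_r$. Define
\begin{align*}
\tilde\theta_r&=\frac1\ell\sum_{i\in B_r}\{\hat f_t(W_i)-\hat f_s(W_i)\}
+\sum_c\frac{\kappa_c\tilde p_{rc}}{q_{rc}}\sum_{i\in A_{rc}}\{Y_i-\hat f_a(W_i)\},\\
\hat\omega_r^2&=\frac{\hat v_0}{\ell}+\sum_c\frac{\hat p_c^2\hat v_c}{q_{rc}},\qquad\qquad
h_r^2=\frac{\min(\tau_{r-1}-\tau_{r-2},\sqrt{n\ell})}{n},
\end{align*}
where $\tau_{-1}=0$ and $\hat\omega_r,h_r>0$.

\item[Step 3: combination.] Let $J\ge0$ be the number of rounds completed by time $\nu$. Put $H=\sum_{r=1}^Jh_r^2\le1$ and $Q=\sum_{r=1}^Jh_r/\hat\omega_r$. Let $h_0=(1-H)^{1/2}$ if $1-H>(\ell/n)^{1/2}$, and $h_0=0$ otherwise. Draw $G\sim N(0,1)$ independently of the trial, and put
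\[
T(\vartheta)=\sum_{r=1}^Jh_r\frac{\tilde\theta_r-\vartheta}{\hat\omega_r}+h_0G .
\]
With $N=\max(1,\min_cN_c)$ and $1/0=\infty$, the estimator and its standard error are
\begin{equation}\label{est}
\hat\theta_C=\hat\theta+\SE_C\,T(\hat\theta),\qquad \SE_C=\min(1/Q,\ \lambda/\sqrt N).
\end{equation}
\end{description}
When $h_0=0$ and $\SE_C=1/Q$, the estimator is simply the average of the $\tilde\theta_r$ with weights proportional to $h_r/\hat\omega_r$. The minimum in (\ref{est}) keeps the standard error at most $\lambda/\sqrt N$ even when few rounds are completed.

In Cases 1 and 2 we also define a variant $(\hat\theta_*,\SE_*)$. Fix a tolerance $d=o(\ell)$ and compute $D^*$ with $\rho_i=\pi$. If $\nu=n$ and $D^*\le d$, report the estimator and standard error of Ye et al.\ (2022), provided they exist. Otherwise report (\ref{est}).

The following is our main result. All proofs are in the Supplementary Material, and $\Phi$ denotes the standard normal distribution function.

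\begin{theorem}\label{t1}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] As $n\to\infty$,
\[
\sup_{\Sc\in\mathbb S_n}\ \sup_x\ \left|\pr_{\Sc}\left(\frac{\hat\theta_C-\theta}{\SE_C}\le x\right)-\Phi(x)\right|\to0 .
\]
\item[(b)] Consider a sequence of schemes with $\nu=n$ and $D^*=o_p(\ell)$ for a fixed positive target $\rho_i=\rho$, which need not be known. Then
\[
\sqrt n(\hat\theta_C-\theta)\xrightarrow{d}N\{0,\sigma^2(\rho)\},\qquad n\,\SE_C^2=\sigma^2(\rho)+o_p(1).
\]
Moreover, $\hat\theta_C=\hat\theta+o_p(n^{-1/2})$ in Case 1 and $\hat\theta_C=\hat\theta_A+o_p(n^{-1/2})$ in Case 2.
\item[(c)] In Cases 1 and 2, statement (a) also holds for $(\hat\theta_*,\SE_*)$.
\end{enumerate}
\end{theorem}

Part (a) alone could be obtained by swamping $\hat\theta$ with noise. The content of the theorem is that (a) holds together with (b) or (c), so that protection against every sequential scheme has no first-order cost in a balanced trial.

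The balance requirement affects only efficiency, and it is mild. Suppose the allocation rule does not depend on $n$ and $D_n(c)/n\to0$ in probability, as in Ye et al.\ (2022). Since $D_j(c)$ moves by at most one per patient, checking it on a finite grid of times gives $D^*=o_p(n)$. Hence $\hat\theta_*$ equals their estimator with probability tending to one if $d/n$ and $\ell/n$ tend to zero slowly enough. If $E\{D_j(c)^2\}=O(j)$, the same bound on increments gives $(D^*)^3\le3\sum_c\sum_{j\le n}D_j(c)^2=O_p(n^2)$. The single choice $d=n^{0.7}$, $\ell=\lceil n^{3/4}\rceil$ then suffices. This covers simple randomization and permuted blocks; for the moment bound under two-arm biased coin minimization with equal allocation, see Hu and Zhang (2020).

The argument of Ye et al.\ (2022) conditions on all assignments, which is not possible when assignments depend on responses. We instead apply a version of their decomposition within each round:
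\begin{equation}\label{dec}
\tilde\theta_r-\theta=U_r+V_r+R_r,\qquad
U_r=\sum_c\frac{\kappa_cp_c}{q_{rc}}\sum_{i\in A_{rc}}\varepsilon_i^{(a)},\qquad
V_r=\frac1\ell\sum_{i\in B_r}\delta_i,
\end{equation}
where $R_r$ is a remainder. The scheme controls when a quota is filled, but not the distribution of the observations that fill it. Thus the variance of $U_r+V_r$ is determined when the round begins. The weights $h_r$ spend a total variance of one over the planned trial, and $G$ supplies whatever is left.

We next describe the precision of $\hat\theta_C$ when the allocation does not settle.
\begin{description}
\item[(C4)] There are $\F_{i-1}$-measurable targets $\rho_i(c)\in(0,1]$ with $\max_c\max_{i\le\nu}1/\rho_i(c)=O_p(1)$ and $D^*=o_p(\ell)$. Also $n/\nu=O_p(1)$.
\item[(C5)] For every $\eta>0$, the set $\{1,\ldots,\nu\}$ can be cut into $o_p(n/\ell)$ intervals, on each of which every $\rho_i(c)$ varies by at most $\eta$.
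\end{description}
If $\rho_i$ is the vector of actual assignment probabilities, then $D_j(c)$ is a martingale and $D^*=O_p(\sqrt n)$. So (C4) holds for every completed trial whose assignment probabilities are bounded away from zero. This includes biased coin minimization with any allocation ratio. Condition (C5) allows, for example, finitely many data-dependent changes of the ratio, or convergence to a random limit.

\begin{theorem}\label{t2}
Assume (C1)--(C4).
\begin{enumerate}
\item[(a)] $\SE_C=O_p(n^{-1/2})$. If $\nu=n$, then with probability tending to one $h_0=0$, so that $G$ is not used.
\item[(b)] If (C5) also holds, then
\begin{align}
\frac{1}{\sqrt n\,\SE_C}&=\frac1n\sum_{i\le\nu}\frac1{\sigma(\rho_i)}+o_p(1),\label{se}\\
\frac{\hat\theta_C-\theta}{\SE_C}&=\frac1{\sqrt n}\sum_{i\le\nu}\frac{\psi_i(\rho_i)}{\sigma(\rho_i)}+\Big(1-\frac\nu n\Big)^{1/2}G+o_p(1).\label{lin}
\end{align}
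\end{enumerate}
\end{theorem}

The harmonic mean in (\ref{se}) has the form that Bibaut et al.\ (2021) obtain from known assignment probabilities. Here the $\rho_i$ are unknown and need only describe the allocation on average.

\section{Optimality Results}

In this section a test $\phi_n$ is a $[0,1]$-valued function of the trial record, giving the probability of rejecting $\theta=0$. The record consists of $(W_i,I_i,Y_i)$, $i\le\nu$, and may also include the assignment probabilities used for these patients. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Fix a population $P$ with $\theta=0$. A test is \emph{uniformly valid} if $\limsup_n\sup_{\Sc\in\mathbb S_n}E_{\Sc}\phi_n\le\alpha$ under $P$.

To define local alternatives, take square integrable $g=(g_0,g_t,g_s)$ with $E\,g_0(W)=0$ and $E\{g_a(W,Y^{(a)})\mid W\}=0$. Truncate these functions at $\pm n^{1/4}$ and recentre them in the same way, to get $g_{0n},g_{tn},g_{sn}$. The alternative $P_{n,g}$ multiplies the law of $W$ by $1+n^{-1/2}g_{0n}$ and the law of $Y^{(a)}$ given $W$ by $1+n^{-1/2}g_{an}$, $a=t,s$. When $m_a=E(Y^{(a)}\mid W)$, its treatment effect is $\{\dot\theta_g+o(1)\}/\sqrt n$, where
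\[
\dot\theta_g=E(g_0\delta+g_t\varepsilon^{(t)}-g_s\varepsilon^{(s)}).
\]

Fix $0=u_0<u_1<\cdots<u_K<1$ and positive vectors of assignment probabilities $\rho^1,\ldots,\rho^K$. Scheme $\Sc_1$ assigns all $n$ patients independently with probabilities $\rho^1$. For $2\le j\le K$, scheme $\Sc_j$ follows $\Sc_{j-1}$ up to patient $\lfloor u_{j-1}n\rfloor$ and uses $\rho^j$ afterwards. Scheme $\Sc_{K+1}$ is $\Sc_K$ stopped at $\lfloor u_Kn\rfloor$. Let $\Gamma_j$ be the limit of $n^{-1}\sum_{i\le\nu}1/\sigma(\rho_i)$ under $\Sc_j$.

\begin{theorem}\label{t3}
Assume (C1) and (C3) under $P$, with $m_a=E(Y^{(a)}\mid W)$ as in Case 3.
\begin{enumerate}
\item[(a)] The test that rejects when $\hat\theta_C/\SE_C>z_\alpha$ is uniformly valid. Its power under $\Sc_j$ and $P_{n,g}$ tends to $\Phi(\dot\theta_g\Gamma_j-z_\alpha)$.
\item[(b)] Let $1\le j\le K+1$. Suppose that $\phi_n$ is uniformly valid and that, under each of $\Sc_1,\ldots,\Sc_{j-1}$, the lower limit of its power is at least the limit in (a) whenever $\dot\theta_g>0$. Then for every $x>0$ there is a $g$ with $\dot\theta_g=x$ such that the upper limit of its power under $\Sc_j$ and $P_{n,g}$ is at most $\Phi(x\Gamma_j-z_\alpha)$.
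\item[(c)] If the assumptions of (b) hold with $j=K+1$ and $\phi_n$ takes only the values $0$ and $1$, then its power under $\Sc_{K+1}$ and every $P_{n,g}$ tends to zero.
\end{enumerate}
\end{theorem}

For $j=2$, part (b) says that no uniformly valid test that is efficient under a fixed allocation can guarantee more power than ours after a change of allocation. Knowing the assignment probabilities does not help. For larger $j$, a better guarantee must be paid for under a scheme with fewer changes. By part (c), an efficient and uniformly valid test without auxiliary randomization has no local power after early stopping.

The next result shows that some tolerance of smaller order than $n$ has to be chosen.

\begin{theorem}\label{t4}
Let $k=2$, let there be no covariates, and let $Y^{(a)}\sim N(\mu_a,1)$ independently. Fix $x>0$. Suppose that $\sup_{\Sc\in\mathbb S_n}|E_{\Sc}\phi_n-\alpha|\to0$ both when $\mu_1=\mu_2=0$ and when $\mu_1=\mu_2=x/\sqrt n$. Then there are schemes that ignore the responses, with $\nu=n$, $\pr(I_i=1)=1/2$ and $D^*=o(n)$ for the target $1/2$, under which the power of $\phi_n$ at $(\mu_1,\mu_2)=(x/\sqrt n,0)$ tends to $\alpha$.
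\end{theorem}

Our test in Case 1 satisfies this hypothesis, because it is unchanged when a constant is added to all responses. No test with this exactness can be efficient under every scheme with $D^*=o_p(n)$.

\section{A Numerical Example}

Take two treatments with equal variances and no covariates. Suppose the first half of the planned trial uses 1:1 allocation. Then $1/\sigma(\rho)$ is proportional to $\{\rho(1-\rho)\}^{1/2}$, where $\rho$ is the proportion on treatment $t$. The table gives the limit, computed from (\ref{se}), of $\SE_C$ divided by the usual two-sample standard error. The usual interval is valid for a prespecified change, but has no such guarantee for a change prompted by the data.
\begin{center}
\begin{tabular}{lccccc}
\hline
second half & 1:1 & 1:2 & 1:3 & 1:9 & trial stopped\\
ratio of standard errors & 1 & 1.015 & 1.038 & 1.146 & 1.414\\
\hline
\end{tabular}
\end{center}

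\section{Recommendations and Discussions}

For a large trial in which unplanned adaptation is possible, we recommend $\hat\theta_*$ with linear adjustment. It reproduces the familiar analysis when the trial runs as planned and stays valid otherwise. When the targets are unknown or a nonparametric adjustment is wanted, $\hat\theta_C$ should be used directly. The value of $G$ must not be available to those running the trial.

Our results are asymptotic, for a fixed population and a fixed number of strata. The construction calls for many rounds with well-filled cells, and we have not studied its accuracy in small trials. It also needs the order of enrolment and a planned maximum sample size. Nonsequential designs that use the strata of future patients are allowed by the conditions of Ye et al.\ (2022) but not by (C2). The best choice of $\ell$ and the case of many small strata remain open.

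\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bannick, M.\,S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. \emph{Biometrika} 112.
\item Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N. and van der Laan, M. (2021). Post-contextual-bandit inference. \emph{Adv. Neural Inf. Process. Syst.} 34.
\item Bugni, F.\,A., Canay, I.\,A. and Shaikh, A.\,M. (2019). Inference under covariate-adaptive randomization with multiple treatments. \emph{Quant. Econ.} 10, 1747--1785.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. Int. Conf. Mach. Learn.}, 1194--1203.
\item Doob, J.\,L. (1936). Note on probability. \emph{Ann. Math.} 37, 363--367.
\item Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization: achieving balance while eliminating the shift. arXiv:2602.22648.
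\item Fisher, L.\,D. (1998). Self-designing clinical trials. \emph{Stat. Med.} 17, 1551--1562.
\item Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hadad, V., Hirshberg, D.\,A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118, e2014602118.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\item Howard, S.\,R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 1055--1080.
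\item Hu, F. and Zhang, L.-X. (2020). On the theory of covariate-adaptive designs. arXiv:2004.02994.
\item Lai, T.\,L. and Wei, C.\,Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.
\item Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. \emph{Biometrics} 55, 1286--1290.
\item Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.
\item Melfi, V.\,F. and Page, C. (2000). Estimation after adaptive allocation. \emph{J. Statist. Plann. Inference} 87, 353--363.
\item M\"uller, H.-H. and Sch\"afer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Stat. Med.} 23, 2497--2508.
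\item Pocock, S.\,J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31, 103--115.
\item Proschan, M.\,A. and Hunsberger, S.\,A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1315--1324.
\item Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\item Robertson, D.\,S. and Wason, J.\,M.\,S. (2019). Familywise error control in multi-armed response-adaptive trials. \emph{Biometrics} 75, 885--894.
\item Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\item Tao, Y. and Zhang, L.-X. (2026). An improved minimization method: eliminating shift and variance inflation while maintaining marginal balance. arXiv:2611.08378.
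\item Taves, D.\,R. (1974). Minimization: a new method of assigning patients to treatment and control groups. \emph{Clin. Pharmacol. Ther.} 15, 443--453.
\item van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. \emph{J. Amer. Statist. Assoc.} 118, 2370--2382.
\item Ye, T., Yi, Y. and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. \emph{Biometrika} 109, 33--47. Numbering and notation follow the arXiv version of July 2020.
\item Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.
\item Zhang, K.\,W., Janson, L. and Murphy, S.\,A. (2020). Inference for batched bandits. \emph{Adv. Neural Inf. Process. Syst.} 33.
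\end{list}}

\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Technical Proofs}

To prove a limit uniformly over $\mathbb S_n$, it suffices to prove it along an arbitrary sequence of schemes. Uniformity in $x$ follows from the continuity of $\Phi$. We continue every scheme forever after time $\nu$ by simple randomization with equal probabilities. This changes none of the reported statistics. It gives each cell infinitely many patients and makes every $\tau_r$ a finite stopping time. The letter $C$ denotes constants that do not depend on $n$, $r$ or the scheme.

We repeatedly use two consequences of (C1)--(C2). Given $\F_{i-1}$, $O_i$ has the law of $O$. Given $\F_i^-$, $I_i$ is known and $O_i$ has the law of $O$ given $Z=Z_i$.

\subsection*{Two Lemmas}

The first lemma is a form of optional skipping (Doob 1936; Melfi and Page 2000).

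\begin{lemma}\label{l1}
Let $\tau$ be a finite stopping time, and let $O(c,j)$ be the vector $O_i$ of the $j$th patient in cell $c$ after time $\tau$. Given $\F_\tau$, all the variables $Z_{\tau+j}$ and $O(c,j)$ are mutually independent. Each $Z_{\tau+j}$ has the law of $Z$, and each $O(c,j)$ has the law of $O$ given $Z=z$.
\end{lemma}

\begin{proof}
Take sets $E_j$ and $E_{cj}$ of positive probability under the stated laws, all but finitely many being the whole space. Attach to patient $\tau+j$ the factor $1(Z_{\tau+j}\in E_j)/\pr(Z\in E_j)$. If this patient is the $j'$th in cell $c$ after $\tau$, attach also the factor $1(O_{\tau+j}\in E_{cj'})/\pr(O\in E_{cj'}\mid Z=z)$. The second factor has mean one given $\F^-_{\tau+j}$. The first is $\F^-_{\tau+j}$-measurable and has mean one given $\F_{\tau+j-1}$. The running product is therefore a bounded martingale, and its limit has mean one given $\F_\tau$. This is the required product formula.
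\end{proof}

Put $\G_r=\F_{\tau_r}$ and
\[
\omega_r^2=\frac{v_0}{\ell}+\sum_c\frac{p_c^2v_c}{q_{rc}},\qquad
\xi_r=\frac{U_r+V_r}{\omega_r},\qquad \hat\xi_r=\frac{\tilde\theta_r-\theta}{\hat\omega_r}.
\]
The variables $q_{rc},h_r,\omega_r,\hat\omega_r$ are $\G_{r-1}$-measurable, and $\xi_r,\hat\xi_r$ are $\G_r$-measurable. Since $q_{rc}\le\ell$ and $v_c>0$,
\begin{equation}\label{s1}
1/\ell\le1/q_{rc}\le C\omega_r^2 .
\end{equation}

\begin{lemma}\label{l2}
(i) $E(\xi_r\mid\G_{r-1})=0$ and $E(\xi_r^2\mid\G_{r-1})=1$. Also $E\{\xi_r^21(|\xi_r|>x)\mid\G_{r-1}\}\le\Psi(x)$, where $\Psi$ is nonrandom, does not depend on $n$, $r$ or the scheme, and tends to zero as $x\to\infty$.

(ii) There is a $\G_0$-measurable $\gamma_n=o_p(1)$ such that $|\hat\omega_r^2/\omega_r^2-1|\le\gamma_n$ for all $r$ and, on $\{\gamma_n\le1/2\}$,
\[
E(\hat\xi_r-\xi_r\mid\G_{r-1})=0,\qquad E\{(\hat\xi_r-\xi_r)^2\mid\G_{r-1}\}\le C\gamma_n .
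\]
\end{lemma}

\begin{proof}
(i) All moments are conditional on $\G_{r-1}$. The $O_i$, $i\in B_r$, are independent copies of $O$, so $V_r$ has mean zero and variance $v_0/\ell$. By Lemma \ref{l1}, $U_r$ has mean zero and variance $\sum_cp_c^2v_c/q_{rc}$. Their covariance is a linear combination of the expectations of
\[
1(i\in B_r)\,1(j\in A_{rc})\,\delta_i\,\varepsilon_j^{(a)} .
\]
The sum over $i,j$ is absolutely integrable by the Cauchy--Schwarz inequality. The first indicator is $\F_{i-1}$-measurable and the second is $\F_j^-$-measurable. For $i>j$ the expectation vanishes on conditioning on $\F_{i-1}$, and for $i<j$ on conditioning on $\F_j^-$. For $i=j$, condition on $\F_i^-$ and use $E(\varepsilon^{(a)}\delta\mid Z)=0$. This proves the two moment identities.

For independent copies of a centred variable with finite positive variance, the squared standardized partial sums are uniformly integrable. Indeed, they converge in law to $\chi_1^2$ and have mean one. Now $|\xi_r|$ is bounded by a sum of at most $2|{\cal Z}|+1$ absolute values of such standardized sums, each formed from a fixed distribution. This gives $\Psi$.

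(ii) By Lemma \ref{l1} with $\tau=0$, the batches of Step 1 are independent random samples, and the law of the initial estimates does not depend on the scheme. Given the first batches, the mean of $(\hat f_a-f_a)^2$ over any second batch has expectation at most $C\|\hat f_a-f_a\|^2$, so it is $o_p(1)$. Means and standard deviations are Lipschitz in the empirical $L^2$ norm. The law of large numbers therefore gives $\hat\mu_c\to E\{Y^{(a)}-f_a(W)\mid Z=z\}$, $\hat p_c\to p_c$, $\hat v_c\to v_c$ and $\hat v_0\to v_0$ in probability. Put
\[
\gamma_n=\frac1\ell+\sum_a\|\hat f_a-f_a\|^2+C\Big(|\hat v_0-v_0|+\sum_c|\hat p_c^2\hat v_c-p_c^2v_c|\Big).
\]
Then $\gamma_n=o_p(1)$, and (\ref{s1}) gives the bound on $\hat\omega_r^2/\omega_r^2$.

Let $e_a=\hat f_a-f_a-E(\hat f_a-f_a\mid Z)$, with the function $\hat f_a$ held fixed in the expectation. Adding a function of $Z$ to $\hat f_a$ leaves $\tilde\theta_r$ unchanged, so we may replace $\hat f_a$ by $m_a+e_a$. Hence the remainder in (\ref{dec}) is
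\[
R_r=\sum_c\kappa_c(\tilde p_{rc}-p_c)\bar\varepsilon_{rc}+\frac1\ell\sum_{i\in B_r}(e_t-e_s)(W_i)-\sum_c\kappa_c\tilde p_{rc}\bar e_{rc},
\]
where $\bar\varepsilon_{rc}$ and $\bar e_{rc}$ are the averages of $\varepsilon_i^{(a)}$ and $e_a(W_i)$ over $A_{rc}$. By Lemma \ref{l1}, given $\G_{r-1}$ these averages have mean zero and are independent of $\tilde p_{rc}$. Thus $E(R_r\mid\G_{r-1})=0$ and, by (\ref{s1}),
\[
E(R_r^2\mid\G_{r-1})\le C\Big(\frac1\ell+\sum_a\|e_a\|^2\Big)\sum_c\frac1{q_{rc}}\le C\gamma_n\omega_r^2 .
\]
The result follows from $\hat\xi_r-\xi_r=(\omega_r/\hat\omega_r-1)\xi_r+R_r/\hat\omega_r$.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}(a)}

Let $\iota=(\ell/n)^{1/2}$ and $w_r=h_r1(\tau_{r-1}\le\nu)$, which is $\G_{r-1}$-measurable. We have $w_r=h_r$ for $1\le r\le J$, and $w_r=0$ if $r>J+1$ or $r>n$. Also $w_r^2\le\iota$. Telescoping gives $H^+=\sum_rw_r^2\le\nu/n\le1$. Put $M=\sum_rw_r\xi_r$.

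\medskip\noindent\textbf{Reduction to $M$.}
By Lemma \ref{l2}(ii) and the maximal inequality for martingales, on $\{\gamma_n\le1/2\}$,
\[
\pr\Big\{\max_j\Big|\sum_{r\le j}w_r(\hat\xi_r-\xi_r)\Big|>x\ \Big|\ \G_0\Big\}\le C\gamma_n/x^2 .
\]
By Lemma \ref{l2}(i),
\[
\pr\big(\max_r|w_r\xi_r|>x\big)\le x^{-2}\Psi(x\iota^{-1/2})\,E(H^+)\to0 .
\]
In particular, the term $w_{J+1}\xi_{J+1}$ from the unfinished round is $o_p(1)$. Hence $T(\theta)=M+h_0G+o_p(1)$. Since $0\le H^+-H\le\iota$, we also have $|h_0-(1-H^+)^{1/2}|\le\iota^{1/2}$.

\medskip\noindent\textbf{Normality.}
Fix a real $y$. Taylor's formula, split according to whether $|\xi_r|\le\iota^{-1/4}$, gives
\[
\big|E(e^{{\rm i}yw_r\xi_r}\mid\G_{r-1})-e^{-y^2w_r^2/2}\big|\le w_r^2\epsilon_n,\qquad
\epsilon_n=y^2\{|y|\iota^{1/4}+\Psi(\iota^{-1/4})+y^2\iota\}\to0 .
\]
Let $\Pi_j=\prod_{r\le j}\exp({\rm i}yw_r\xi_r+y^2w_r^2/2)$. The variable $\Pi_{j-1}e^{y^2w_j^2/2}$ is $\G_{j-1}$-measurable and has modulus at most $e^{y^2/2}$. Therefore $|E(\Pi_j-\Pi_{j-1})|\le e^{y^2/2}\epsilon_nE(w_j^2)$, and summing over $j$ gives $E\Pi_n\to1$. Since $G$ is independent of the trial,
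\[
E\exp\big[{\rm i}y\{M+(1-H^+)^{1/2}G\}\big]=e^{-y^2/2}E\Pi_n\to e^{-y^2/2}.
\]
Thus $T(\theta)\xrightarrow{d}N(0,1)$.

\medskip\noindent\textbf{Passage to $\hat\theta_C$.}
The function $T$ has slope $-Q$, so
\[
\frac{\hat\theta_C-\theta}{\SE_C}=T(\theta)+\Big(\frac1{\SE_C}-Q\Big)(\hat\theta-\theta),\qquad
0\le\frac1{\SE_C}-Q\le\frac{\sqrt N}{\lambda}.
\]
For partial sums $S_j$ of independent copies of a centred variable with finite variance, the Hartman--Wintner law of the iterated logarithm gives $\sup_j|S_j|/\{j\log\log(j+15)\}^{1/2}<\infty$ almost surely. Apply this to the successive responses in each cell and to the stratum indicators. By Lemma \ref{l1}, the laws of these suprema depend neither on $n$ nor on the scheme. If no cell is empty, then $N\le N_c\le\nu\le n$. If a cell is empty, then $N=1$ and $\hat\theta=0$. It follows that $\sqrt N|\hat\theta-\theta|=O_p\{(\log\log n)^{1/2}\}=o_p(\lambda)$. Hence
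\begin{equation}\label{s2}
(\hat\theta_C-\theta)/\SE_C=T(\theta)+o_p(1)=M+h_0G+o_p(1),
\end{equation}
which proves (a).

\subsection*{Proof of Theorem \ref{t2}}

The sums $\sum_{i\le j}\rho_i(c)\{1(Z_i=z)-p_c\}$ form a martingale with bounded increments, so their largest absolute value for $j\le n$ is $O_p(\sqrt n)=o_p(\ell)$. Together with (C4), this gives
\[
\Delta=\max_c\max_B\Big|\sum_{i\in B}\{\chi_i(c)-p_c\rho_i(c)\}\Big|=o_p(\ell),
\]
where $B$ ranges over intervals in $\{1,\ldots,\nu\}$.

Fix $\epsilon\in(0,1)$, put $\epsilon'=\epsilon\min_cp_c/2$, and fix $\eta\in(0,\epsilon')$. We work on the event that $\nu\ge\epsilon n$, $\Delta\le\eta\ell$, $\gamma_n\le\eta$, and $\rho_i(c)\ge\epsilon$ for all $c$ and $i\le\nu$. The lower limit of its probability tends to one as $\epsilon\to0$, whatever the choice of $\eta$. Below, $n$ is large, and the constants in $O(\cdot)$ and $\asymp$ may depend on $\epsilon$ but not on $\eta$. We let $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$.

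\medskip\noindent\textbf{Part (a).}
Any $\ell$ consecutive enrolled patients include at least $\epsilon'\ell$ from every cell. Hence $\tau_0=\ell$ and $\epsilon'\ell\le q_{rc}\le\ell$ for $r\le J+1$. Each completed round has length at most $\lceil1/\epsilon'\rceil\ell$, and $\nu-\tau_J$ obeys the same bound. The cap $\sqrt{n\ell}$ in $h_r$ is therefore inactive, and for $1\le r\le J+1$,
\[
h_r\asymp(\ell/n)^{1/2},\qquad \hat\omega_r\asymp\omega_r\asymp\ell^{-1/2},\qquad J\asymp n/\ell,\qquad
H=\frac{\tau_{J-1}}n=\frac\nu n+O\Big(\frac\ell n\Big).
\]
Thus $Q\asymp\sqrt n$. Since $N\le n$ and $\lambda\to\infty$, we get $\SE_C=1/Q$. Moreover $h_0=(1-\nu/n)^{1/2}+o(1)$, and $h_0=0$ if $\nu=n$.

\medskip\noindent\textbf{Part (b).}
By (C5), we may also assume that the partition for this $\eta$ has at most $\eta n/\ell$ intervals. Call round $r$ regular if $2\le r\le J$ and $(\tau_{r-3},\tau_r]$ lies in one of these intervals. Each cut makes at most three rounds irregular. So only $O(\eta n)$ enrolled patients lie outside regular rounds.

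Let $i$ belong to a regular round $r$, and let $r'\in\{r-1,r\}$. Then
\[
q_{r'c}=\ell p_c\rho_i(c)+O(\eta\ell).
\]
If round $r'$ has length $L$, it contains $Lp_c\rho_i(c)+O(\eta\ell)$ patients of cell $c$. Either $L=\ell$, or the last patient of the round fills a quota, in which case the count and the quota agree for that cell. In both cases $L=\ell+O(\eta\ell)$. Consequently
\begin{equation}\label{s3}
h_r=(\ell/n)^{1/2}\{1+O(\eta)\},\qquad 1/\omega_r=\ell^{1/2}\{1+O(\eta)\}/\sigma(\rho_i),
\end{equation}
and the second formula also holds for $\hat\omega_r$. Furthermore, only $O(\eta\ell)$ patients of round $r$ lie outside $B_r$, and only $O(\eta\ell)$ of its patients in cell $c$ lie outside $A_{rc}$.

By (\ref{s3}), $h_r/\hat\omega_r$ equals $n^{-1/2}\{1+O(\eta)\}$ times the sum of $1/\sigma(\rho_i)$ over round $r$. Irregular rounds contribute $O(\eta\sqrt n)$ to $Q$. This proves (\ref{se}).

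For (\ref{lin}), write $M=\sum_i\{x_i\delta_i+\sum_cy_{ic}\varepsilon_i^{(a)}\}$. The coefficients vanish for $i\le\tau_0$, and for $i$ in round $r$ they are
\[
x_i=\frac{w_r1(i\in B_r)}{\ell\omega_r},\qquad y_{ic}=\frac{\kappa_cp_cw_r1(i\in A_{rc})}{q_{rc}\omega_r}.
\]
The sum in (\ref{lin}) has the same form, with coefficients
\[
x_i^0=\frac{1(i\le\nu)}{\sqrt n\,\sigma(\rho_i)},\qquad y_{ic}^0=\frac{\kappa_c\chi_i(c)x_i^0}{\rho_i(c)} .
\]
On our event all these coefficients are $O(n^{-1/2})$, and only $O(\ell)$ of those with $i>\nu$ are nonzero. By the estimates for regular rounds, the two sets of coefficients differ by $O(\eta n^{-1/2})$ for all but $O(\eta n)$ enrolled patients. Hence
\[
\Sigma_n=\sum_i\Big\{(x_i-x_i^0)^2+\sum_c(y_{ic}-y_{ic}^0)^2\Big\}
\]
is $O(\eta)$ on the event, and so $\Sigma_n=o_p(1)$.

The difference $x_i-x_i^0$ is $\F_{i-1}$-measurable and $y_{ic}-y_{ic}^0$ is $\F_i^-$-measurable. Thus $\sum_i(x_i-x_i^0)\delta_i$ and each $\sum_i(y_{ic}-y_{ic}^0)\varepsilon_i^{(a)}$ are martingale transforms of variables with bounded conditional variances. Stop such a transform just before its squared coefficients sum to more than $y>0$. Chebyshev's inequality shows that the unstopped transform exceeds $x$ in absolute value with probability at most $Cy/x^2+\pr(\Sigma_n>y)$. Each transform is therefore $o_p(1)$, and (\ref{lin}) follows from (\ref{s2}).

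\subsection*{Proof of Theorem \ref{t1}(b) and (c)}

Under the assumptions of (b), conditions (C4)--(C5) hold. Theorem \ref{t2} gives $n\,\SE_C^2=\sigma^2(\rho)+o_p(1)$ and
\begin{equation}\label{s4}
\hat\theta_C-\theta=\frac1n\sum_{i\le n}\psi_i(\rho)+o_p(n^{-1/2}).
\end{equation}
The normal limit follows from part (a). In Case 2, let $\beta_c$ be the population slope in cell $c$. Direct substitution gives
\[
\hat\theta_A-\theta=\frac1n\sum_{i\le n}\delta_i+\sum_c\frac{\kappa_cn(z)}{nN_c}\sum_{i\le n}\chi_i(c)\varepsilon_i^{(a)}
-\sum_c\frac{\kappa_cn(z)}n\{\bar X_c-\bar X(z)\}^T(\hat\beta_c-\beta_c).
\]
Here $N_c/n(z)\to\rho(c)$ in probability. The sums of $\chi_i(c)\varepsilon_i^{(a)}$ and of $\chi_i(c)\{X_i-E(X\mid Z=z)\}$ are martingales of order $O_p(\sqrt n)$. In particular, $\bar X_c-\bar X(z)=O_p(n^{-1/2})$. By Lemma \ref{l1} and the strong law of large numbers, all cell and stratum moments of order at most two are consistent. Hence $\hat\beta_c=\beta_c+o_p(1)$, and $\hat\theta_A$ also has the expansion (\ref{s4}). The same consistency gives $\hat\sigma^2=\sigma^2(\pi)+o_p(1)$. Case 1 is identical, without the terms in $X$.

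For (c), modify an arbitrary scheme as follows. Follow it until it stops or until $\max_c|D_j(c)|$ first exceeds $d$, and then use simple randomization with probabilities $\pi$ up to patient $n$. The modified scheme belongs to $\mathbb S_n$, enrols $n$ patients, and has $D^*\le d+1+O_p(\sqrt n)=o_p(\ell)$. By the preceding paragraph, under this scheme the studentized error of the estimator of Ye et al.\ (2022) differs from $(\hat\theta_C-\theta)/\SE_C$ by $o_p(1)$.

On the event that the original scheme has $\nu=n$ and $D^*\le d$, the two schemes produce the same data. Off this event, $(\hat\theta_*,\SE_*)=(\hat\theta_C,\SE_C)$. So under the original scheme
\[
(\hat\theta_*-\theta)/\SE_*=(\hat\theta_C-\theta)/\SE_C+o_p(1),
\]
and (c) follows from (a).

\subsection*{Proof of Theorem \ref{t3}}

We use Le Cam's lemmas in the following form (van der Vaart 1998, Chapter 6). Suppose that, under the null, a statistic and the log likelihood ratio are jointly asymptotically normal, the latter with mean equal to minus half its variance. Then the null and the alternative are mutually contiguous. Under the alternative, the limit of the statistic is shifted by its limiting covariance with the log likelihood ratio.

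\medskip\noindent\textbf{Part (a).}
Uniform validity follows from Theorem \ref{t1}. Under $\Sc_j$ the patients' records are independent. Put $s_i=g_0(W_i)+\sum_c\chi_i(c)g_a(W_i,Y_i)$. The truncated functions converge to the components of $g$ in $L^2$ and are bounded by $2n^{1/4}$. A Taylor expansion then shows that the log likelihood ratio for any stage is
\[
n^{-1/2}\sum s_i-(2n)^{-1}\sum E(s_i^2)+o_p(1),
\]
with sums over that stage. Since $E(\varepsilon^{(a)}\mid W)=0$ and $E(g_a\mid W)=0$, we have $E\{s_i\psi_i(\rho_i)\}=\dot\theta_g$. Also $E\{\psi_i(\rho_i)^2\}=\sigma^2(\rho_i)$. Part (a) now follows from (\ref{lin}), the central limit theorem and Le Cam's lemmas.

\medskip\noindent\textbf{The conditional error.}
Write $E_j$ and $E_{j,g}$ for expectation under $\Sc_j$ with populations $P$ and $P_{n,g}$. Let $T_j=n^{-1/2}\sum_{i\le\nu}\psi_i(\rho_i)/\sigma(\rho_i)$ under $\Sc_j$. We prove (b) by induction on $j$, together with the following claim: if $j\le K$ and $\phi_n$ attains the power in (a) under $\Sc_j$ as well, then
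\begin{equation}\label{s5}
E_j|\phi_n-1(T_j>z_\alpha)|\to0 .
\end{equation}
Put $u=u_{j-1}$. Let $\Hc$ be the record of the first $\lfloor un\rfloor$ patients, $T'$ their contribution to $T_j$, and $A_n=\Phi\{(T'-z_\alpha)/\sqrt{1-u}\}$. We first show that
\begin{equation}\label{s6}
E_j(\phi_n\mid\Hc)\le A_n+o_p(1).
\end{equation}
For $j=1$ we have $A_n=\alpha$, and (\ref{s6}) follows from validity. For $j>1$, claim (\ref{s5}) for $j-1$ and the central limit theorem give $E_{j-1}(\phi_n\mid\Hc)=A_n+o_p(1)$ and $E_{j-1}\phi_n\to\alpha$.

Consider the scheme that, after seeing $\Hc$, continues as $\Sc_{j-1}$ or as $\Sc_j$, whichever has the larger conditional rejection probability under $P$. It belongs to $\mathbb S_n$. Its record, including the assignment probabilities, is that of the chosen branch. Its rejection probability is therefore
\[
E_{j-1}\phi_n+E\{E_j(\phi_n\mid\Hc)-E_{j-1}(\phi_n\mid\Hc)\}_+ .
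\]
Uniform validity forces the second term to zero, which proves (\ref{s6}).

\medskip\noindent\textbf{The case $j\le K$.}
With $\rho=\rho^j$, choose
\[
g=\frac{x}{\sigma^2(\rho)}\Big(\delta,\ \frac{\varepsilon^{(t)}}{\rho(t,Z)},\ -\frac{\varepsilon^{(s)}}{\rho(s,Z)}\Big).
\]
Then $\dot\theta_g=x$ and $s_i=x\psi_i(\rho)/\sigma^2(\rho)$. Put $x'=x/\sigma(\rho)$. The likelihood ratio $\Lambda$ for the patients after $\lfloor un\rfloor$ satisfies
\[
\log\Lambda=x'(T_j-T')-x'^2(1-u)/2+o_p(1).
\]
Define the $\Hc$-measurable variable $\Lambda_0=\exp\{x'(z_\alpha-T')-x'^2(1-u)/2\}$, which is $O_p(1)$, and let $\phi^\circ=1(\Lambda>\Lambda_0)$. With probability tending to one, $\phi^\circ=1(T_j>z_\alpha)$. Hence $E_j(\phi^\circ\mid\Hc)=A_n+o_p(1)$ and $E_{j,g}\phi^\circ\to\Phi(x\Gamma_j-z_\alpha)$.

Let $L_n=E_j(|\Lambda-\Lambda_0|\,|\phi^\circ-\phi_n|\mid\Hc)$. The product $(\Lambda-\Lambda_0)(\phi^\circ-\phi_n)$ is nonnegative, so (\ref{s6}) gives
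\[
E_{j,g}(\phi^\circ-\phi_n\mid\Hc)=L_n+\Lambda_0E_j(\phi^\circ-\phi_n\mid\Hc)\ge L_n-o_p(1).
\]
The left side is bounded, and by contiguity the last term is also negligible under $P_{n,g}$. Therefore
\[
E_{j,g}(\phi^\circ-\phi_n)\ge E_{j,g}\min(L_n,1)-o(1).
\]
This proves (b) for $j$. If $\phi_n$ attains the power in (a) under $\Sc_j$, the same inequality gives $L_n\to0$ in probability under $P_{n,g}$, and hence under $P$. For every $\eta>0$,
\[
E_j|\phi^\circ-\phi_n|\le E_j\min(L_n/\eta,1)+\pr(|\Lambda-\Lambda_0|\le\eta).
\]
The limit law of $\Lambda-\Lambda_0$ has no atom at zero, because $T_j$ has a normal limit. Letting $n\to\infty$ and then $\eta\to0$ proves (\ref{s5}).

\medskip\noindent\textbf{The case $j=K+1$.}
Now $\phi_n$ is a function of $\Hc$, so (\ref{s6}) reads $\phi_n\le A_n+o_p(1)$. By contiguity this holds under every $P_{n,g}$, where $T'\xrightarrow{d}N(\dot\theta_g\Gamma_{K+1},u)$. Thus $E_{j,g}A_n\to\Phi(\dot\theta_g\Gamma_{K+1}-z_\alpha)$, which proves (b). Since $T'$ is tight, $A_n$ is bounded away from one in probability. A test with values in $\{0,1\}$ must then equal zero with probability tending to one, which proves (c).

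\subsection*{Proof of Theorem \ref{t4}}

Fix an integer $K$, and put $i_0=1$ and $i_j=\min(j\lceil n/K\rceil,n)$ for $j=1,\ldots,K$. Choose the first treatment by a fair coin, and change treatment only after patients $i_1,\ldots,i_{K-1}$. Let $\Hc_j$ be the record at time $i_j$, and let $\phi_{nj}$ be the value of the test if the trial stops then. Write $E^0$ and $E^1$ for expectation under the two null hypotheses and $E^2$ for expectation under the alternative. The three laws of the record are mutually contiguous, since the normal means differ by $O(n^{-1/2})$.

For $0\le j<K$, put $\Delta_j^l=E^l(\phi_{n,j+1}\mid\Hc_j)-\phi_{nj}$. For $l=0,1$, consider the scheme that stops at $i_{j+1}$ if $\Delta_j^l>0$ and at $i_j$ otherwise, and the scheme that does the opposite. Their rejection probabilities under null $l$ differ by $E^l|\Delta_j^l|$, which must therefore tend to zero. Contiguity and boundedness give $E^2|\Delta_j^l|\to0$.

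Patients $i_j+1,\ldots,i_{j+1}$ all receive one treatment, which is determined by $\Hc_j$. Under the alternative, their responses have the same conditional law as under one of the two nulls. Hence $|\Delta_j^2|\le|\Delta_j^0|+|\Delta_j^1|$, and so $E^2(\phi_{n,j+1}-\phi_{nj})\to0$. Also $E^2\phi_{n0}\to\alpha$, because the total variation distance between the null and alternative laws of one patient's record tends to zero. Summing over $j$ gives $E^2\phi_{nK}\to\alpha$.

This holds for each fixed $K$, and therefore for some sequence $K=K_n\to\infty$. The corresponding schemes ignore the responses, have $\pr(I_i=1)=1/2$, and satisfy $D^*\le\lceil n/K_n\rceil=o(n)$. This completes the proof.

\end{document}
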